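\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathcal{E}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Ax}{\mathcal{A}}
\newcommand{\Cx}{\mathcal{C}}
\newcommand{\Qx}{\mathcal{Q}}
\newcommand{\Sx}{\mathcal{S}}
\newcommand{\eq}{\approx_{\E}}
\newcommand{\As}{\Sigma_{\mathrm{as}}}
\newcommand{\kk}{\mathsf{k}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}
\begin{frontmatter}

\title{Basic Narrowing Modulo Structural Axioms:\\
Hullot's Property and Completeness in Languages with Binders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Basic narrowing is complete modulo $\alpha$-equivalence, but can be incomplete modulo associativity and commutativity. We ask which axioms $\E$ make it complete for every closed, $\E$-convergent and $\E$-coherent rewrite system, and which guarantee Hullot's property, that innermost derivations are basic. We consider linear, constant-free axioms that preserve size and bound atoms, in languages where each argument binds at most one atom. Under a further decidable condition on the axioms, we prove that Hullot's property holds exactly for the \emph{single-spine} theories. These are generated by laws that permute arguments and laws that exchange two nested operators, with each operator taking part in exchanges through at most one argument. Examples are commutativity, commuting binders and one-sided scope extrusion. Completeness reaches further: it holds modulo associativity, including that of a let-binder, although Hullot's property fails there. Finally, we settle both questions for all sixteen combinations of associativity and commutativity of conjunction, commuting quantifiers and scope extrusion. Completeness fails exactly when commutativity is combined with associativity or with scope extrusion.
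\end{abstract}

\end{frontmatter}

\section{Introduction}

This paper is about the choice of axioms modulo which one narrows. To solve equations in a theory $\R\cup\E$, one narrows with the rules $\R$ and leaves the axioms $\E$ to a unification algorithm. Typical axioms for a language with binders are
\[
\begin{array}{lrcl}
(\Ax) & \vdash\ (X\wedge Y)\wedge Z &\approx& X\wedge(Y\wedge Z),\\
(\Cx) & \vdash\ X\wedge Y &\approx& Y\wedge X,\\
(\Qx) & \vdash\ \forall[a]\forall[b]X &\approx& \forall[b]\forall[a]X,\\
(\Sx) & a\#X\ \vdash\ \forall[a](X\wedge Y) &\approx& X\wedge\forall[a]Y.
\end{array}
\]
Unrestricted narrowing seldom terminates. The \emph{basic} strategy of Hullot~\cite{Hullot} prunes the search by forbidding steps inside subterms that were introduced by substitution. Its completeness is usually derived from \emph{Hullot's property}: an innermost rewriting derivation from a normalised instance never enters such a subterm.

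Fern\'andez, Nantes-Sobrinho and Santaguida~\cite{FNS} develop nominal narrowing modulo $\E$, with $\Qx$ as their main example of an axiom that is not first-order. They obtain Hullot's property and the completeness of basic closed narrowing for $\E=\emptyset$, that is, modulo $\alpha$-equivalence alone. They stop there because both fail modulo $\Ax\Cx$, as Comon-Lundh and Delaune showed~\cite{CLD}. Their explanation of the difference is that renaming leaves the subterms of a term intact, whereas $\Ax\Cx$ does not~\cite[\S6.2]{FNS}.

The axiom $\Qx$ lies between these two cases, and so raises a general question:
\begin{quote}
\emph{Which axioms $\E$ guarantee Hullot's property, and which guarantee completeness of basic narrowing, for every convergent and coherent $\R$?}
\end{quote}
Earlier work on incompleteness modulo axioms adds rules or changes the strategy~\cite{Viola,ESM,KLN}. We keep the rules and the strategy, and classify the axioms.

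We work with closed rules and with \emph{structural} axioms, which are linear, constant-free, and preserve size and bound atoms. Each argument of a symbol binds at most one atom. There are three main results.
\begin{itemize}
\item \emph{Hullot's property.} Every single-spine theory (Definition~\ref{def:spine}) has Hullot's property. Among \emph{unguarded} sets of structural axioms (Definition~\ref{def:unguarded}), no other theory has it. The property is therefore decidable for these sets (Theorem~\ref{thm:class}).
\item \emph{Completeness without Hullot's property.} Basic narrowing is complete modulo associativity, and more generally modulo the associative extensions of single-spine theories (Theorem~\ref{thm:assoc}). No rule has to be added to $\R$.
\item \emph{The four axioms above.} Both questions are settled for all sixteen subsets of $\{\Ax,\Cx,\Qx,\Sx\}$ (Theorem~\ref{thm:sixteen} and Table~\ref{tab:sixteen}).
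\end{itemize}
To our knowledge, the first two results are new even for first-order terms.

\begin{table}[t]
\centering
\begin{tabular}{l|c|c}
$\E$, with or without $\Qx$ & Hullot's property & Completeness\\ \hline
$\emptyset$,\quad $\Cx$,\quad $\Sx$ & yes & yes\\
$\Ax$,\quad $\Ax\Sx$ & no & yes\\
$\Ax\Cx$,\quad $\Cx\Sx$,\quad $\Ax\Cx\Sx$ & no & no
\end{tabular}
\caption{What holds for every closed, convergent and coherent $\R$.}\label{tab:sixteen}
\end{table}

\subsection{Basic Narrowing Modulo Axioms At a Glance}

The danger in matching modulo $\E$ is that a variable can be bound to a reducible term although all arguments of the redex are irreducible. The three rows of Table~\ref{tab:sixteen} correspond to three different behaviours.

\paragraph{New subterms can be harmless}
Modulo $\Qx$, the term $\forall[a]\forall[b]p(a,b)$ acquires the subterm $\forall[a]p(a,b)$. This is not a renaming of any subterm of the original body $\forall[b]p(a,b)$, so the explanation given for $\alpha$-equivalence does not apply. However, a left-hand side that binds a variable to the new subterm also matches the original body. Such a step is never innermost.

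\paragraph{Bad steps can be avoidable}
Let $\kk,\kk'$ be constants. Modulo $\Ax$, the pattern $\kk\wedge X\wedge\kk$ matches $(\kk\wedge\kk')\wedge(\kk'\wedge\kk)$ and matches neither argument. It binds $X$ to the new subterm $\kk'\wedge\kk'$, which may be reducible. We show that in this situation coherence forces $\R$ to offer another step whose matcher is normalised.

\paragraph{Bad steps can be unavoidable}
Modulo $\Cx\Sx$, quantifiers can be extruded from both sides of a conjunction:
\[
(\forall[a]\kk)\wedge(\forall[b]\kk)\ \approx\ \forall[a]\forall[b](\kk\wedge\kk).
\]
This creates a new prefix and a new body at the same time. A rule that consumes the prefix hides the body in a variable. We turn this into a counterexample to completeness that uses no associativity.

\subsection{Organisation of the paper}

Section~\ref{sec:prelim} fixes the definitions. Section~\ref{sec:hullot} expresses Hullot's property as a condition on $\E$ alone, and \S\ref{sec:class} classifies the unguarded theories that satisfy it. Associativity is treated in \S\ref{sec:assoc}, and the sixteen theories in \S\ref{sec:sixteen}. Related work and open questions follow in \S\ref{sec:related} and \S\ref{sec:concl}.

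\section{Preliminaries}\label{sec:prelim}

\subsection{Syntax}

A signature is a finite set of symbols with arities. A \emph{slot} is a pair $(f,i)$ of a symbol and one of its argument places. Each slot is declared \emph{plain} or \emph{binding}. Terms are built from atoms $a,b,c,\dots$ and variables $X,Y,Z,\dots$ by
\[
t::=a\mid X(a_1,\dots,a_k)\mid f(\beta_1t_1,\dots,\beta_nt_n).
\]
Here $\beta_i$ is empty at a plain slot and has the form $[a]$ at a binding slot. The $t_i$ are the \emph{arguments}. The atoms $a_1,\dots,a_k$ are distinct, and we say that the occurrence of $X$ \emph{lists} them.

This is the usual pattern notation for closed nominal rules~\cite{FG,DF,LV}: a variable lists the abstracted atoms that are not required to be fresh for it. For instance, $\Sx$ becomes $\forall[a](X\wedge Y(a))\approx X\wedge\forall[a]Y(a)$. Unlike in the unsorted syntax of~\cite{FNS}, an abstraction is not a term by itself, so no variable stands for one.

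Occurrences of symbols are \emph{nodes}, and the \emph{size} of a term is its number of nodes. Subterms $a$ and $X(\bar a)$ are \emph{leaves}. A term is \emph{clean} if no atom is bound twice, or is both bound and free. A \emph{context} $C$ is a term with one hole $\square$; filling the hole may capture atoms. A \emph{frame} is a context whose hole is an argument of the root. Its \emph{slot} is the slot of the hole, and its other arguments are its \emph{side arguments}. Every context is a composition of frames.

A substitution maps $X$ to an expression $(\bar x)u$, and replaces $X(\bar a)$ by $u$ with $\bar x$ renamed to $\bar a$, avoiding capture. We always assume that the free atoms of $(\bar x)u$ are not among $\bar a$, so that the renaming is injective. We call $u$, up to such renaming, the \emph{value} of $X$.

A \emph{pattern} is a term with a symbol at the root and no free atoms. A \emph{closed rule} $l\to r$ consists of a pattern $l$ and a term $r$ without free atoms whose variables occur in $l$. All rules below are closed. In an instance $l\sigma$, the \emph{matcher} $\sigma$ is restricted to the variables of $l$.

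\begin{remark}\label{rem:replace}
Suppose that $X$ occurs once in $l$. In an instance of $l$, replace the subterm at $X$ by another term. If every atom bound by $l$ and free in the new subterm was free in the old one, the result is again an instance of $l$.
\end{remark}

\subsection{Structural Identities}

\begin{definition}
An identity $s\approx s'$ between clean patterns without constants is \emph{structural} if the two sides have the same size, bind the same atoms and have the same leaves, and on each side these leaves are occurrences of distinct variables.
\end{definition}

Throughout, $\E$ is a finite set of structural identities. The relation $\eq$ is the least congruence containing $\alpha$-equivalence and the instances of $\E$.

A structural identity can be applied to a clean term without renaming anything in that term. One renames the atoms of the identity to fit, and moves the subterms matched by its variables as they are. The step is allowed if each such subterm satisfies its \emph{freshness condition}: among the atoms of the identity, only those listed by the variable are free in it. The nodes matched by symbols of the identity are the \emph{redex nodes} of the step.

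We write $t\sim t'$, and call $t'$ a \emph{rearrangement} of $t$, if finitely many such steps, in either direction, lead from $t$ to $t'$. Rearrangements are clean and preserve the size, the leaves, the bound atoms and the free atoms. For clean $t$, we have $t\eq t'$ iff $t'$ is $\alpha$-equivalent to a rearrangement of $t$.

A pattern $p$ \emph{occurs} in $t$ if $t\eq C[p\sigma]$ for some $C$ and $\sigma$. This is preserved when $t$ is instantiated, injectively renamed, placed in a context, or replaced by an $\E$-equal term.

\subsection{Rewriting and Basic Narrowing Modulo $\E$}

Let $\R$ be a set of rules. An $\R/\E$-step leads from a term $\E$-equal to $C[l\sigma]$ to a term $\E$-equal to $C[r\sigma]$, where $l\to r\in\R$. An $\R,\E$-step leads from $C[s]$ to $C[r\sigma]$, where $s\eq l\sigma$. A term is \emph{reducible} if some left-hand side occurs in it. It is \emph{critical} if it is reducible and its arguments are not. A substitution is \emph{normalised} if its values are irreducible.

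\begin{definition}
$\R$ is \emph{admissible} if $\R/\E$-rewriting is terminating and confluent modulo $\E$, and every reducible term has an $\R,\E$-step. These conditions concern all terms, including those with variables.
\end{definition}

For an $\E$-convergent system, the last condition is equivalent to $\E$-coherence as defined in~\cite[\S3]{FNS}. Coherence implies it directly. Conversely, it lets us normalise two $\E$-equal reducible terms by $\R,\E$-steps, and the results are $\E$-equal by confluence.

Consider an $\R,\E$-derivation from $s\rho$. Let $U_0$ be the set of positions of the nodes of $s$. If step $i$ uses $l\to r$ at position $p$, obtain $U_{i+1}$ from $U_i$ by removing the positions at or below $p$ and adding those of the nodes of the inserted $r$. The derivation is \emph{based on $s$}, or \emph{basic}, if step $i$ always takes place in $U_i$.

We present basic narrowing with the substitution kept apart from the term, as in~\cite{NRS}. A state $(s,t;\Gamma)$ consists of two terms and a set of equations. Suppose that $s=C[s']$, where $s'$ has a symbol at the root and $C$ binds $\bar b$ above the hole. A step leads to
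\[
\bigl(C[r^*],\ t;\ \Gamma\cup\{[\bar b]s'\approx[\bar b]l^*\}\bigr).
\]
Here $l^*\to r^*$ is a copy of a rule with new variables, each listing $\bar b$ in addition. The prefix $[\bar b]$ only records that substitutions must avoid capture by $\bar b$. Steps on $t$ are defined in the same way.

An \emph{answer} to the problem $s\approx^?t$ is an $\E$-unifier of $\Gamma\cup\{s_n\approx t_n\}$, where $(s_n,t_n;\Gamma)$ is reachable from $(s,t;\emptyset)$. Applying an answer to its narrowing derivation gives basic $\R,\E$-derivations of the two sides that end in $\E$-equal terms. In particular, answers are $(\R\cup\E)$-unifiers.

\begin{definition}
Basic narrowing is \emph{complete for $\R$} if every normalised $(\R\cup\E)$-unifier of a problem agrees with some answer on the variables of the problem. $\R$ has \emph{Hullot's property} if, for every $s$ and every normalised $\rho$, each innermost $\R,\E$-derivation from $s\rho$ is based on $s$.

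We say that basic narrowing is \emph{complete modulo $\E$}, or that \emph{$\E$ has Hullot's property}, if the respective statement holds for every finite admissible $\R$, over every signature containing the symbols of $\E$.
\end{definition}

The next lemma isolates the standard argument of~\cite{Hullot}.

\begin{lemma}\label{lem:standard}
Let $\R$ be admissible.
\begin{enumerate}
\item If every critical term has a root $\R,\E$-step with a normalised matcher, then basic narrowing is complete for $\R$.
\item If all root $\R,\E$-steps from critical terms have normalised matchers, then $\R$ has Hullot's property.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\rho$ be normalised. Along a derivation from $s\rho$, consider the invariant that all subterms at positions outside $U_i$ are irreducible. It holds initially, and while it holds the next step is basic. A step with a normalised matcher preserves it, since $U_i$ is closed under prefixes. By admissibility, an innermost step rewrites a critical subterm at its root. This proves (2).

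For (1), every reducible term has a critical subterm. We can therefore maintain the invariant until we reach a normal form. If $\rho$ unifies $s$ and $t$ modulo $\R\cup\E$, the normal forms of $s\rho$ and $t\rho$ are $\E$-equal. The same positions and rules define a narrowing derivation, and $\rho$ together with the matchers is an answer.
\end{proof}

\section{Hullot's Property Modulo Theories}\label{sec:hullot}

We first remove the quantification over rewrite systems.

\begin{definition}[Heredity]
$\E$ is \emph{hereditary at} a term $t$ if the following holds for all patterns $l$ and $q$: if $t\eq l\sigma$ and $q$ occurs in a value of $\sigma$, then $l$ or $q$ occurs in an argument of $t$. It is \emph{hereditary} if this holds at every term, over every signature containing its symbols.
\end{definition}

We shall need to turn a term $w$ of positive size into a pattern $w^\circ$. Replace each leaf that is a free atom $a$ by a new variable $Y_a$. Replace each leaf $X(\bar a)$ by $X'(\bar a')$, where $\bar a'$ lists the bound atoms among $\bar a$, and the new variable $X'$ records $X$ and the omitted atoms with their places. Then $w$ is an instance of $w^\circ$. The replacement is injective on leaves, keeps all occurrences of bound atoms, and commutes with renaming them. So the same patterns occur in $w$ and in $w^\circ$.

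\begin{theorem}\label{thm:hered}
A finite set $\E$ of structural identities has Hullot's property iff it is hereditary.
\end{theorem}

\begin{proof}
($\Leftarrow$) Let $t$ be critical and $t\eq l\sigma$ for a left-hand side $l$. If a left-hand side $q$ occurred in a value of $\sigma$, heredity would make an argument of $t$ reducible. So $\sigma$ is normalised, and Lemma~\ref{lem:standard}(2) applies.

($\Rightarrow$) Suppose that $t\eq l\sigma$, that $q$ occurs in the value of $X$, and that neither $l$ nor $q$ occurs in an argument of $t$. Let $N$ be the size of $t$. Add a constant $\bot$ and a unary binder $m$ to the signature. Call a term \emph{dead} if it contains $\bot$ or $m$, if its size exceeds $N$, or if $l$ or $q$ occurs in it. Being dead is preserved by substitutions, contexts and $\eq$. Let $\R$ consist of
\[
l\to m([a_0]m([a_1]\cdots m([a_k]X(a_1,\dots,a_k))\cdots))
\]
and of the rules $p\to\bot$, for all dead patterns $p\neq\bot$ whose arguments have size at most $N$. Up to renaming, there are finitely many rules.

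Every left-hand side is dead, so every reducible term is dead. The term $\bot$ is irreducible. Any other dead term has a minimal dead subterm $w\neq\bot$. The arguments of $w$ have size at most $N$, so the rule $w^\circ\to\bot$ applies. Hence every reducible term has an $\R,\E$-step.

Consider the number of nodes from the old signature, followed by the number of $m$-nodes. Every rewriting step decreases this pair lexicographically, and $\eq$ preserves it. So $\R/\E$ terminates. Every reduct contains $\bot$ or $m$ and is dead, so $\bot$ is the only normal form of any reducible term. Thus $\R$ is admissible.

The arguments of $t$ are not dead. Applying the first rule to $t$ with matcher $\sigma$ is therefore an innermost step. The value of $X$ is dead and differs from $\bot$, so there is an innermost step inside it. This second step is not basic.
\end{proof}

\section{Classification: Single-Spine Theories}\label{sec:class}

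\begin{definition}
A \emph{flat law} is a structural identity of size $1$ in which every bound atom is listed. It permutes arguments, together with their binders, and may change the symbol. It \emph{links} the two slots occupied by each variable.

The \emph{exchange law} for two slots, possibly equal, is
\[
F[G[Z(\bar c)]]\approx G[F[Z(\bar c)]].
\]
Here $F$ and $G$ are frames with these slots, and $\bar c$ lists the atoms bound at their holes. The side arguments are distinct variables, each listing just the atom bound at its own slot, if there is one.
\end{definition}

\begin{definition}\label{def:spine}
In a set of flat and exchange laws, a slot is \emph{active} if it is connected by a chain of links, possibly empty, to one of the two slots of an exchange law. The set is \emph{single-spine} if no symbol has two active slots.
\end{definition}

\begin{example}
$\Cx$ is a flat law. $\Qx$ is the exchange law of $(\forall,1)$ with itself, and $\Sx$ is that of $(\forall,1)$ and $(\wedge,2)$. The sets $\{\Cx,\Qx\}$ and $\{\Sx,\Qx\}$ are single-spine. So is the Diffie--Hellman law $(Z^X)^Y\approx(Z^Y)^X$, and so is the law that commutes two independent let-bindings. The set $\{\Cx,\Sx\}$ is not single-spine, because $\Cx$ links the two slots of $\wedge$.
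\end{example}

\emph{Associativity} of a binary symbol $f$ is the exchange law for $(f,1)$ and $(f,2)$. If the first slot binds and the second is plain, and we read $f([a]u,v)$ as ``let $a=v$ in $u$'', this is the associativity of let:
\[
f([b]f([a]X(a),Z(b)),Y)\approx f([a]X(a),f([b]Z(b),Y)).
\]

\begin{definition}\label{def:ext}
Let $\E_0$ be single-spine. An \emph{associative extension} of $\E_0$ adds associativity for each symbol in a set $\As$ of binary symbols, where for every $f\in\As$:
\begin{enumerate}
\item the slot $(f,2)$ is plain, and $(f,1)$ is not active in $\E_0$;
\item $f$ occurs in no flat law of $\E_0$, and $\E_0$ does not exchange $(f,2)$ with itself.
\end{enumerate}
The \emph{spine slots} are the active slots of $\E_0$ and the slots $(f,2)$ with $f\in\As$.
\end{definition}

Each symbol has at most one spine slot. We allow $\As=\emptyset$, so the next subsection serves both this section and \S\ref{sec:assoc}.

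\subsection{Single-Spine Theories are Hereditary}

In this subsection $\E$ is an associative extension of $\E_0$. A non-associative root can only sink along the spine, and deleting it recovers the argument into which it sank.

\begin{lemma}\label{lem:delete}
Let $t=F[t_0]$ be clean, where $F$ is a frame at a spine slot of a symbol outside $\As$. Every rearrangement of $t$ has the form $C[F'[u]]$, where
\begin{enumerate}
\item $F'$ and all frames of $C$ are at spine slots, and $C[u]\sim t_0$;
\item the symbol of $F'$ is outside $\As$, its hole binds the same atom as that of $F$ (or none), and its side arguments are rearrangements of those of $F$.
\end{enumerate}
\end{lemma}

\begin{proof}
By induction on the number of steps. Consider a step from $C[F'[u]]$.

Suppose that the node of $F'$ is a redex node. Then the law is in $\E_0$. A flat law replaces $F'$ by another frame with the stated properties. An exchange law uses the only active slot of $F'$, and swaps $F'$ with the spine frame immediately above or below it. In both cases $C[u]$ is unchanged.

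Suppose that it is not a redex node. A step inside a side argument of $F'$ only rearranges that argument. A step inside $u$ or inside a side argument of $C$ can be copied in $C[u]$. Otherwise $F'[u]$ lies in the subterm matched by a variable $V$ of the law. Deleting $F'$ frees at most the atom bound at its hole, which no redex node binds. The freshness conditions still hold, and again the step can be copied in $C[u]$.

In this last case, the path to $V$ uses only spine slots. So $V$ is the variable at the active slot of a flat law, the variable $Z$ of an exchange law of $\E_0$, or the rightmost variable of an associativity law. In each case, the path to $V$ on the other side of the law also uses only spine slots.
\end{proof}

\begin{proposition}\label{prop:hered}
An associative extension of a single-spine set is hereditary at every term whose root symbol is outside $\As$.
\end{proposition}

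\begin{proof}
Let $t$ be clean, let $t\eq l\sigma$, and let $q$ occur in the value of $X$. If the root has no spine slot, only flat laws ever involve it. The arguments of any rearrangement of $t$ are then rearrangements of the arguments of $t$, so $q$ occurs in one of these.

Otherwise write $t=F[t_0]$, and write the rearrangement that instantiates $l$ as $C[F'[u]]$, by Lemma~\ref{lem:delete}. Suppose that the subterm at some occurrence of $X$ does not contain the node of $F'$. Then it is a subterm of $C[u]$ or of a side argument of $F'$, and $q$ occurs in an argument of $t$.

In the remaining case $X$ occurs only once in $l$. Its subterm is $C''[F'[u]]$, where $C=C'[C'']$. By Remark~\ref{rem:replace}, replacing this subterm by $C''[u]$ gives an instance of $l$. That instance is $C[u]\sim t_0$, so $l$ occurs in $t_0$.
\end{proof}

\subsection{Unguarded Hereditary Theories are Single-Spine}

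For the converse we exclude identities that merely test a subterm, or test that a binder is vacuous.

\begin{definition}\label{def:unguarded}
$\E$ is \emph{unguarded} if each identity $s\approx s'$ in $\E$ satisfies:
\begin{description}
\item[(U1)] every bound atom is listed by some variable;
\item[(U2)] no term of positive size is a subterm both of a rearrangement of an argument of $s$ and of a rearrangement of an argument of $s'$.
\end{description}
\end{definition}

This is decidable, since a term has finitely many rearrangements. Every subset of $\{\Ax,\Cx,\Qx,\Sx\}$ is unguarded. There is no bound on the size of unguarded identities; examples of size $3$ are the medial law $(XY)(ZW)\approx(XZ)(YW)$ and the braid relation $f(g(f(X)))\approx g(f(g(X)))$.

\begin{remark}
Neither condition can be dropped from Theorem~\ref{thm:class}. The identity $\lambda[a]X\approx\mu[a]X$, with $a$ not listed, violates only (U1). The identity $f(h(X))\approx g(h(X))$ violates only (U2). Each just relabels a node according to what lies below it, and so is hereditary. Neither theory is generated by flat and exchange laws.
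\end{remark}

In the next three lemmas, $\E$ is unguarded and hereditary. By (U1), its identities of size $1$ are flat laws. The \emph{outline} of a term or context is obtained by erasing all abstractions $[a]$ and all lists of atoms, keeping the symbols and the names of variables.

\begin{lemma}\label{lem:transfer}
Let $s$ be a side of an identity of $\E$, of size $n\geq2$. Let $s\sim C[u]$, where $u$ has size $1$ and is not a subterm of any rearrangement of an argument of $s$. Let $D$ be a set of atoms containing those bound by $u$. Assume one of the following:
\begin{center}
\textup{(a)} $D$ contains all atoms of $s$;\qquad \textup{(b)} $n=2$;\qquad \textup{(c)} $s$ has one leaf.
\end{center}
Then $s=F[T]$ for a frame $F$ whose side arguments are leaves, and $T\sim C^*[z]$ for a leaf $z$ and a context $C^*$ with the outline of $C$. Wherever $C^*$ binds an atom of $D$, so does $C$. In cases \textup{(b)} and \textup{(c)}, $F$ and $u$ bind the same atoms.
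\end{lemma}

\begin{proof}
Write $w^D$ for the result of replacing each leaf $X(\bar a)$ of $w$ by $\kk_X(\bar a')$. Here $\bar a'$ keeps the atoms of $\bar a$ that are in $D$, and $\kk_X$ is a new symbol with plain slots. We have $s^D\eq C^D[u^D]$.

For an argument $w$ of $s$, the rearrangements of $w^D$ are exactly the terms $w'^D$ with $w\sim w'$. In case (a), the freshness conditions are unchanged. In cases (b) and (c), only identities of size $1$ or with one leaf can apply, and by (U1) their freshness conditions always hold.

Put $l=C^D[Y(\bar c)]$, where $\bar c$ lists the free atoms of $u^D$. Let $q$ be $u^D$ with each free atom replaced by a new variable. Then $l$ matches $s^D$ modulo $\E$, and $q$ matches the value of $Y$.

Suppose that $q$ occurs in an argument of $s^D$. Then a rearrangement of an argument of $s$ has a subterm with the same symbol as $u$ and the same leaves, in the same order. It also has the same binders, since each atom bound by $u$ is in $D$ and is listed by the leaf in its scope. So this subterm is $u$, contrary to the hypothesis.

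By heredity, $l$ occurs in $T^D$ for some argument $T$ of $s$. The pattern $l$ has $n-1$ nodes from the old signature, and $T$ has at most that many. Hence $T$ has size $n-1$, the other arguments of $s$ are leaves, and $T\sim C^*[z]$ with $C^*$ of the same outline as $C$.

A binder of $C$ whose atom is outside $D$ is vacuous in every instance of $l$. By (U1), a binder of $C^*$ whose atom is in $D$ is not vacuous in $(C^*[z])^D$. This proves the claim about $D$.

In cases (b) and (c), take for $D$ exactly the atoms bound by $u$. Then $C$ binds none of them, so $T$ binds none of them, so $F$ binds them all. It binds no others, because $T$ and $C$ have equally many binders.
\end{proof}

By (U2), the lemma applies whenever $s\approx s'$ is in $\E$, in either orientation, and $C[u]$ is obtained by rearranging the arguments of $s'$.

\begin{lemma}\label{lem:two}
Each identity of size $2$ in $\E$ is equivalent, given the flat laws of $\E$, to an exchange law.
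\end{lemma}

\begin{proof}
Write the identity as $F[v]\approx G[u]$, with $u$ and $v$ of size $1$. Apply Lemma~\ref{lem:transfer}(b) in both directions. We get $v\sim G^*[z]$ and $u\sim F^*[z']$, where $G^*$ has the same outline and bound atoms as $G$, and $F^*$ the same as $F$. These rearrangements use only flat laws. Comparing the leaves of the two sides gives $z=z'$.

By (U1), an atom bound at a side slot of $G^*$ is listed by the leaf there. The same leaf is at the same slot of the root of $G[u]$, so $G$ binds that atom there. Thus $G^*$ and $G$ agree at their side slots. Since they bind the same atoms, $G^*=G$. Likewise $F^*=F$.

Each side leaf is an argument of the root on one side of the identity, so it lists only the atom of its own slot. By (U1), $z$ lists the atoms bound at the two holes. Hence $F[G[z]]\approx G[F[z]]$ is an exchange law.
\end{proof}

\begin{lemma}\label{lem:three}
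$\E$ has no identity of size $n\geq3$.
\end{lemma}

\begin{proof}
We show that any such identity is a braid relation, and then that braid relations contradict heredity.

\emph{Step 1: the identity has an alternating outline.} By Lemma~\ref{lem:transfer}(a), the identity has the form $F[T]\approx G[T']$, with $T$ and $T'$ of size $n-1\geq2$. The lemma also gives two operations on outlines.
\begin{itemize}
\item From a rearrangement of $T'$, replace any subterm of size $1$ by a suitable leaf and put $G$ on top. This is the outline of a rearrangement of $T$.
\item From a rearrangement of $T$, do the same with $F$. This is the outline of a rearrangement of $T'$.
\end{itemize}
Apply the first operation to $T'$, and then the second. The second does not remove the new node $G$, because $n-1\geq2$. So a rearrangement of $T'$ contains the side leaves of $G$. By linearity $T'$ does not contain them, so $G$ has none. Thus the symbol $g$ of $G$ is unary. By symmetry, so is the symbol $f$ of $F$.

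Now continue to apply the two operations alternately. The added nodes form a chain above all the original nodes, and after $n-1$ operations only added nodes remain. So $T$ has a rearrangement with outline $gfg\cdots(Z)$, and $T'$ has one with outline $fgf\cdots(Z)$. In particular, the identity has one leaf.

\emph{Step 2: it has no binders.} Write $G[T']=C[u]$ with $u$ of size $1$. By Lemma~\ref{lem:transfer}(c), $F$ and $u$ bind the same atoms. Suppose that $G$ binds $b$. Then $F$ does not bind $b$, so $T$ does. Apply the lemma with $D$ consisting of $b$ and the atoms bound by $u$. The only binder of $C$ with an atom in $D$ is its root. So some rearrangement of $T$ binds $b$ at its root.

The lowest node of that rearrangement is not its root, so it does not bind $b$. But the lemma, applied in the other direction, says that it binds the same atoms as $G$. This is a contradiction. Hence the slot of $g$ is plain, and by symmetry so is that of $f$.

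\emph{Step 3: heredity fails.} Consider words of unary symbols with plain slots, identifying symbols that are related by flat laws. By Lemma~\ref{lem:two}, identities of size $2$ act on these words as commutations of two letters. The letters $f$ and $g$ are distinct and do not commute. Otherwise $T$ and $T'$ would have rearrangements with the same last letter, contrary to (U2).

Choose the identity so that $n\geq3$ is least. Then every word over $\{f,g\}$ of length less than $n$ is alone in its class. So the identity is $w\approx w'$, where $w=fgf\cdots$ and $w'=gfg\cdots$ have length $n$. By the same argument, every identity of size $n$ has alternating sides. Therefore a non-alternating word over $\{f,g\}$ of length $n$ is also alone in its class.

Let $y$ and $y'$ be the last letters of $w$ and $w'$; they are distinct. The words $w'y$ and $gw$ are identical, so
\[
wy\ \eq\ w'y\ =\ gw\ \eq\ gw'.
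\]
Write $wy=fW$ and $gw'=Ly'$, with $W$ and $L$ of length $n$. The word $W$ ends in $yy$, so it is alone in its class. It begins with $gf$, whereas $L$ begins with $gg$.

Let $\kk$ be a new constant. The pattern $L(Y)$ matches $fW(\kk)$ modulo $\E$, with value $y'(\kk)$. Neither $L(Y)$ nor $y'(\kk)$ occurs in the argument $W(\kk)$. This contradicts heredity.
\end{proof}

\begin{theorem}[Classification]\label{thm:class}
Every single-spine set has Hullot's property. Conversely, if a finite unguarded set $\E$ of structural identities has Hullot's property, then it generates the same theory as a single-spine set. Hullot's property is decidable for finite unguarded sets of structural identities.
\end{theorem}

\begin{proof}
The first claim follows from Proposition~\ref{prop:hered}, with $\As=\emptyset$, and Theorem~\ref{thm:hered}.

For the converse, $\E$ is hereditary by Theorem~\ref{thm:hered}. By Lemmas~\ref{lem:two} and~\ref{lem:three}, it is equivalent to a set of flat and exchange laws. Suppose that a symbol $f$ has two active slots. Let $G$ and $H$ be frames with which these slots can be exchanged, possibly after flat laws. Make all binders vacuous and fill all remaining arguments with distinct new constants. Then
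\[
f(\dots G[\kk_1]\dots H[\kk_2]\dots)\ \eq\ G[H[f(\dots\kk_1\dots\kk_2\dots)]].
\]
The pattern $G[H[Y]]$ has two symbols from the old signature, and the pattern $f(\dots\kk_1\dots\kk_2\dots)$ contains both $\kk_1$ and $\kk_2$. Neither occurs in an argument of the left-hand term. This contradicts heredity, so the set is single-spine.

To decide the property, reject if some identity has size at least $3$. For each identity of size $2$, search the finitely many ways of rearranging its sides by flat laws for an exchange law, and reject if there is none. Then test whether the resulting set is single-spine.
\end{proof}

\section{Completeness Modulo Associativity}\label{sec:assoc}

Associativity makes two slots of one symbol active, so it destroys Hullot's property. We now show that the weaker hypothesis of Lemma~\ref{lem:standard}(1) survives.

Let $\E$ be an associative extension of $\E_0$, and fix $f\in\As$. Write $x\cdot_a y$ for $f([a]x,y)$. If $(f,1)$ is plain, the subscripts only serve to name nodes, and all mentions of them as atoms are to be ignored. Associativity reads
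\[
(x\cdot_a y)\cdot_b z\ \sim\ x\cdot_a(y\cdot_b z)\qquad\text{if $b$ is not free in $x$.}
\]
A \emph{left frame} is a frame $x\cdot_a\square$. A \emph{right frame} is a frame $\square\cdot_a z$, or a frame whose slot is connected by links to a slot that $\E_0$ exchanges with $(f,2)$. By Definition~\ref{def:ext}, no frame is of both kinds. For every right frame $K$,
\begin{equation}\label{eq:commute}
K[x\cdot_a y]\ \sim\ x\cdot_a K[y]
\end{equation}
provided that the atom bound at the hole of $K$, if any, is not free in $x$. For a composition $C$ of left and right frames, let $C_L$ keep only the left frames and $C_R$ only the right frames.

\begin{lemma}\label{lem:project}
Every rearrangement of a clean term $t_1\cdot_b t_2$ has the form $C[u_1\cdot_b u_2]$, where $C$ is a composition of left and right frames and
\[
C_L[u_1]\sim t_1,\qquad C_R[u_2]\sim t_2.
\]
\end{lemma}

\begin{proof}
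Call the displayed node $\cdot_b$ \emph{marked}, and call $C_L[u_1]$ and $C_R[u_2]$ the \emph{projections}. We use induction on the number of steps. A step inside $u_1$, $u_2$ or a side argument of $C$ is copied in the projection containing that subterm.

If the marked node is a redex node, the step moves a left frame between the top of $u_1$ and the bottom of $C$, or a right frame between the top of $u_2$ and the bottom of $C$. Both projections are unchanged.

Otherwise the marked node lies in the subterm matched by a variable $V$ of the law. The path to $V$ consists of left and right frames, which leaves the following cases.
\begin{itemize}
\item The law is flat. It replaces one right frame by another.
\item $V$ is the variable $Z$ of an exchange law, possibly associativity. The step swaps two adjacent frames. They are not both left frames, by Definition~\ref{def:ext}(2). If they are of different kinds, neither projection changes.
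\item $V$ is a side argument in an exchange law. Its parent node uses one slot in the law and another on the path, so its symbol is in $\As$. There are three possibilities:
\[
\begin{array}{rcll}
(x\cdot_a y)\cdot_c\square&\leftrightarrow&x\cdot_a(y\cdot_c\square)&\text{(left frames only),}\\
K[\square\cdot_a y]&\leftrightarrow&\square\cdot_a K[y]&\text{(right frames only),}
\end{array}
\]
and the analogue of the first for another symbol of $\As$, which involves right frames only.
\end{itemize}
Apart from the swap of frames of different kinds, each step affects frames of one kind only. We copy it in the corresponding projection, and the other projection is unchanged. The freshness conditions still hold: projecting deletes material and frees only atoms bound by deleted nodes, and by cleanliness no redex node binds these.
\end{proof}

\begin{theorem}\label{thm:assoc}
Basic narrowing is complete modulo every associative extension of a single-spine set. In particular, it is complete modulo associativity, and modulo the associativity of let.
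\end{theorem}

\begin{proof}
Let $\R$ be admissible, and let $t$ be clean and critical. By Lemma~\ref{lem:standard}(1), it suffices to find a root step from $t$ with a normalised matcher. Admissibility gives a root step from every critical term. If the root of $t$ is outside $\As$, its matcher is normalised by Proposition~\ref{prop:hered}. So let $t=t_1\cdot_b t_2$.

\emph{Step 1: choosing the rule.} Call $v$ a \emph{proper suffix} of $t_1$ if $t_1\sim x\cdot_a v$ for some $x$ in which $b$ is not free. Among $t_1$ and its proper suffixes, choose $v$ of least size such that $v\cdot_b t_2$ is reducible. Define $p_1$ and $\theta$ as follows.
\begin{itemize}
\item If $v=t_1$, let $p_1=t_1$ and let $\theta$ be the identity.
\item Otherwise $t_1\sim x\cdot_a v$. Let $p_1=Y(a)\cdot_a v$ for a new variable $Y$, and let $\theta$ map $Y$ to $(a)x$.
\end{itemize}
Put $p=p_1\cdot_b t_2$. Then $p_1\theta\eq t_1$ and $p\theta\eq t$, so the arguments of $p$ are irreducible. A rearrangement of $p$ contains $v\cdot_b t_2$, so $p$ is critical.

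Hence $p\eq l\sigma$ for some left-hand side $l$, and $t\eq l\sigma\theta$. If $\sigma\theta$ is normalised, we are done. Suppose instead that it gives some variable $X$ a reducible value. We shall find another matcher for the same $l$.

\emph{Step 2: locating $X$.} By Lemma~\ref{lem:project}, write the rearrangement of $p$ that instantiates $l$ as $C[u_1\cdot_b u_2]$. A subterm that does not contain the marked node is a subterm of a projection. Its $\theta$-instance is therefore irreducible. It follows that $X$ occurs once in $l$, at a subterm $C''[u_1\cdot_b u_2]$, where $C=C'[C'']$. Put
\[
v'=C''_L[u_1],\qquad w=C''_R[u_2],\qquad\text{so that}\qquad p_1\sim C'_L[v'],\quad t_2\sim C'_R[w].
\]
The atoms bound by right frames of $C$ are bound in $t_2$, so they do not occur in $p_1$. The atom $b$ does not occur in the frames of $C$, which are outside its scope. We can thus absorb frames into the marked node one at a time, by associativity and~\eqref{eq:commute}:
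\[
C''[u_1\cdot_b u_2]\sim v'\cdot_b w,\qquad C'_R[v'\cdot_b w]\sim v'\cdot_b t_2 .
\]
Since the value of $X$ is reducible,
\begin{equation}\label{eq:red}
(v'\cdot_b t_2)\theta\ \text{ is reducible.}
\end{equation}
The free atoms of $w$ are free in $v'\cdot_b w$. By Remark~\ref{rem:replace}, $C'[w]$ is an instance of $l$.

\emph{Step 3: $C'$ has exactly one left frame, namely $Y(a)\cdot_a\square$.} If $C'$ had no left frame, then $t_2\sim C'[w]$ would be reducible. So $C'_L$ is non-empty. Merging its frames by associativity gives $p_1\sim x'\cdot_c v'$, with $b$ not free in $x'$.

If $p_1=t_1$, then $v'$ is a proper suffix of $t_1$, and~\eqref{eq:red} contradicts the choice of $v$. So $p_1=Y(a)\cdot_a v$. Apply Lemma~\ref{lem:project} to this term. Its left projection is a leaf, so
\[
x'\cdot_c v'=B[Y(a)\cdot_a v''],\qquad B[v'']\sim v,
\]
where $B$ consists of right frames.

Suppose that $B$ is non-empty. Its first frame is then $\square\cdot_c v'$. So $v\sim x''\cdot_c v'$ for some $x''$ in which $b$ is not free, and
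\[
t_1\sim x\cdot_a(x''\cdot_c v')\sim(x\cdot_a x'')\cdot_c v'.
\]
Thus $v'$ is a proper suffix of $t_1$ that is smaller than $v$ and does not contain $Y$. Again~\eqref{eq:red} contradicts the choice of $v$. Hence $B$ is empty and $x'=Y(a)$, which proves the claim.

\emph{Step 4: matching again.} The node of the frame $Y(a)\cdot_a\square$ lies above $X$, so it is a node of $l$. Its first argument in $l$ matches $Y(a)$, so it is a variable $X'$ that lists $a$. This variable occurs once in $l$, because $Y$ occurs once in $p$.

In $C'[w]$, replace the frame $Y(a)\cdot_a\square$ by $t_1\cdot_b\square$. The free atoms of $t_1$ other than $b$ are free in $t$, so $l$ does not bind them. By Remark~\ref{rem:replace}, and renaming $a$ to $b$, the result is an instance of $l$. By~\eqref{eq:commute}, it rearranges to $t_1\cdot_b C'_R[w]\sim t$. The new matcher gives $X'$ the value $t_1$, and all its other values are subterms of $C'_R[w]\sim t_2$. So it is normalised.
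\end{proof}

Hullot's termination argument now carries the decision procedure of~\cite[\S6.1]{FNS} beyond $\E=\emptyset$. Complete sets of $\E$-unifiers need not be finite.

\begin{corollary}
Let $\E$ be an associative extension of a single-spine set, and let $\R$ be finite and admissible. Suppose that for each right-hand side $r$, every derivation from an instance of $r$ that is based on $r$ has at most $N$ steps. If $\E$-unifiability of finite systems over the whole signature is decidable, then so is $(\R\cup\E)$-unifiability.
\end{corollary}

\begin{proof}
Consider a problem with $n$ nodes. In a basic derivation, each original node is rewritten at most once. Every other step belongs to a derivation based on the right-hand side inserted by one of those steps. By Theorem~\ref{thm:assoc}, a solvable problem therefore has an answer after at most $n(N+1)$ narrowing steps. Up to renaming there are finitely many such derivations, and we test the equations of each.
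\end{proof}

\section{Example: The Laws of Conjunction and Quantification}\label{sec:sixteen}

One ingredient of Table~\ref{tab:sixteen} is still missing.

\begin{proposition}\label{prop:CS}
If $\{\Cx,\Sx\}\subseteq\E\subseteq\{\Ax,\Cx,\Qx,\Sx\}$, then basic narrowing is not complete modulo $\E$. It can fail on an equation without variables.
\end{proposition}

\begin{proof}
Take the signature consisting of $\wedge$, $\forall$, a unary symbol $m$ with a plain slot, and constants $\kk$ and $\bot$. Let
\[
t=(\forall[a]\kk)\wedge(\forall[b]\kk)\ \eq\ \forall[a]\forall[b](\kk\wedge\kk).
\]
The \emph{weight} of a term counts each $\forall$ once and each $m$ twice. Call a term \emph{dead} if it contains $\bot$, two occurrences of $\wedge$ or two of $\kk$, or has weight at least $3$. Call it \emph{live} otherwise. Let $\R$ consist of
\[
(r_1)\quad\forall[a]\forall[b]X\to m(X),\qquad\qquad(r_2)\quad m(X)\wedge Y\to m(X\wedge Y),
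\]
and of the \emph{collapse rules} $p\to\bot$, for all dead patterns $p\neq\bot$ such that $p\not\eq t$ and each argument of $p$ is live or $\bot$. In $r_1$ the variable lists no atoms, so both binders must be vacuous. Live terms have bounded size, so $\R$ is finite up to renaming.

\emph{Termination.} All rules except $r_2$ decrease the size. The rule $r_2$ preserves the size and decreases the number of pairs consisting of an $m$-node and a $\wedge$-node not below it. Both quantities are invariant under $\eq$.

\emph{Dead terms.} The relation $\eq$ and the rules $r_1,r_2$ preserve the weight and the numbers of $\bot$, $\wedge$ and $\kk$. So dead terms rewrite only to dead terms. A dead term other than $\bot$ has a minimal dead subterm $w\neq\bot$. If $w\eq t$, then $r_1$ applies to $w$. Otherwise the collapse rule $w^\circ\to\bot$ does. Thus every such term has an $\R,\E$-step, and its only normal form is $\bot$.

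\emph{Live terms.} Only $r_1$ and $r_2$ apply to a live term $v$. Let $\hat v$ be $v$ with its $\forall$-nodes and $m$-nodes erased. If $v$ is reducible, there are two cases.
\begin{itemize}
\item $v$ contains two vacuous quantifiers and no $m$. Then $v\eq\forall[a]\forall[b]\hat v$, so $r_1$ applies at the root. Every reduct has one $m$, no quantifier, and the same erasure up to $\Cx$. So it is $\E$-equal to $m(\hat v)$ or falls under the next case.
\item $v\eq m(x)\wedge y$, where $x$ and $y$ are leaves or $\kk$. Then $r_2$ applies at the root, and every reduct is $\E$-equal to $m(\hat v)$.
\end{itemize}
In both cases the only normal form, modulo $\E$, is $m(\hat v)$. So $\R$ is admissible.

\emph{Incompleteness.} The term $t$ is dead, so it equals $\bot$ modulo $\R\cup\E$. Its arguments are irreducible. A dead pattern matching $t$ must contain both occurrences of $\kk$. It then has no variables and is $\E$-equal to $t$, so no collapse rule applies at the root. The only $\R,\E$-step from $t$ is therefore by $r_1$, and it gives $m(\kk\wedge\kk)$.

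Now only the root is basic. A left-hand side with root $m$ is that of a collapse rule, and its argument contains $\bot$, $\forall$ or $m$. It does not match $m(\kk\wedge\kk)$. Since $\bot$ is irreducible, the problem $t\approx^?\bot$ has no answer.
\end{proof}

\begin{theorem}\label{thm:sixteen}
Let $\E\subseteq\{\Ax,\Cx,\Qx,\Sx\}$.
\begin{enumerate}
\item $\E$ has Hullot's property iff $\Ax\notin\E$ and $\{\Cx,\Sx\}\not\subseteq\E$.
\item Basic narrowing is complete modulo $\E$ iff $\{\Ax,\Cx\}\not\subseteq\E$ and $\{\Cx,\Sx\}\not\subseteq\E$.
\end{enumerate}
\end{theorem}

\begin{proof}
Each such $\E$ is an unguarded set of flat and exchange laws. Both slots of $\wedge$ are active exactly when $\Ax\in\E$ or $\{\Cx,\Sx\}\subseteq\E$. The test in the proof of Theorem~\ref{thm:class} gives (1).

For (2), suppose that $\Cx\notin\E$ or $\E\subseteq\{\Cx,\Qx\}$. Then $\E$ is an associative extension of a single-spine set, with $\As\subseteq\{\wedge\}$, and Theorem~\ref{thm:assoc} applies. Proposition~\ref{prop:CS} covers $\{\Cx,\Sx\}\subseteq\E$.

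There remain $\{\Ax,\Cx\}$ and $\{\Ax,\Cx,\Qx\}$. For these we use the system of Comon-Lundh and Delaune~\cite{CLD}:
\[
\kk_i\wedge\kk_i\to0,\qquad\kk_i\wedge\kk_i\wedge X\to X\quad(i=1,2),\qquad0\wedge X\to X.
\]
It decreases the size. The unique normal form is obtained by deleting, in each maximal conjunction, the zeros and the pairs of equal constants $\kk_i$, leaving $0$ if nothing remains. Whenever this changes a maximal conjunction, a rule applies at its root. Neither fact is affected by $\forall$ or $\Qx$, so the system is admissible.

The term $(\kk_1\wedge\kk_2)\wedge(\kk_1\wedge\kk_2)$ has normal form $0$. Its only $\R,\E$-steps give $\kk_1\wedge\kk_1$ or $\kk_2\wedge\kk_2$, and leave no basic position. So its equation with $0$ has no answer.
\end{proof}

\section{Related Work}\label{sec:related}

Basic narrowing, and the proof of its completeness through innermost derivations, are due to Hullot~\cite{Hullot}. Middeldorp and Hamoen~\cite{MH} examine which hypotheses on the rules this requires when there are no axioms. Jouannaud, Kirchner and Kirchner~\cite{JKK} extended narrowing, including the basic strategy, to rewriting modulo $\E$. Comon-Lundh and Delaune~\cite{CLD} showed that completeness of the basic strategy does not carry over to $\Ax\Cx$. Theorem~\ref{thm:assoc} gives a class of theories to which it does carry over. For languages with binders, the closest result is the case $\E=\emptyset$ in~\cite{FNS}, which also supplies the axioms $\Qx$ and $\Sx$.

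Several methods recover completeness by changing the procedure. Viola~\cite{Viola} uses extensions of rules, and Escobar, Sasse and Meseguer~\cite{ESM} replace the basic strategy by folding variant narrowing. Paramodulation calculi with built-in $\Ax\Cx$ or $\Ax$~\cite{Vigneron,NR,Rubio} include inferences with extended equations.

The nearest first-order work is by Kim, Lynch and Narendran~\cite{KLN}. They prove that basic narrowing modulo $\E$ is complete for convergent systems that are saturated under their Parallel inference rule. Their method addresses the obstruction isolated in Lemma~\ref{lem:standard}, an innermost step with a reducible matcher. Saturation is a condition on a particular $\R$ and may add rules to it. Our conditions are on $\E$, and apply to every admissible $\R$ as it stands.

For unary symbols without binders, exchange laws present the free partially commutative monoids. Lemmas~\ref{lem:delete} and~\ref{lem:project} adapt the cancellation and projection arguments of trace theory~\cite{Traces} to trees with binders.

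\section{Conclusion and Future work}\label{sec:concl}

For unguarded structural axioms, Hullot's property holds exactly for the single-spine theories. Commuting binders are among them, although they create new subterms. Completeness of basic narrowing is strictly weaker, since it also holds modulo associativity. Scope extrusion over a commutative operator destroys both.

Three questions remain. We have characterised completeness only for the sixteen theories of \S\ref{sec:sixteen}, and a classification for all unguarded structural theories is open. We do not know whether heredity is decidable when guarded identities are allowed. Finally, our arguments use preservation of size, so they do not cover units or the elimination of vacuous binders as axioms.

\begin{thebibliography}{99}

\bibitem{CLD} H.~Comon-Lundh, S.~Delaune. The finite variant property: how to get rid of some algebraic properties. RTA 2005, LNCS 3467.

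\bibitem{Traces} V.~Diekert, G.~Rozenberg (eds.). \emph{The Book of Traces}. World Scientific, 1995.

\bibitem{DF} J.~Dom\'inguez, M.~Fern\'andez. From nominal to higher-order rewriting and back again. \emph{Logical Methods in Computer Science} 11(4), 2015.

\bibitem{ESM} S.~Escobar, R.~Sasse, J.~Meseguer. Folding variant narrowing and optimal variant termination. \emph{Journal of Logic and Algebraic Programming} 81, 898--928, 2012.

\bibitem{FG} M.~Fern\'andez, M.~J.~Gabbay. Nominal rewriting. \emph{Information and Computation} 205, 2007.

\bibitem{FNS} M.~Fern\'andez, D.~Nantes-Sobrinho, D.~Santaguida. Nominal equational narrowing: rewriting for unification in languages with binders. arXiv:2505.14895, 2025.

\bibitem{Hullot} J.-M.~Hullot. Canonical forms and unification. CADE 1980, LNCS 87.

\bibitem{JKK} J.-P.~Jouannaud, C.~Kirchner, H.~Kirchner. Incremental construction of unification algorithms in equational theories. ICALP 1983, LNCS 154.

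\bibitem{KLN} D.~Kim, C.~Lynch, P.~Narendran. Reviving basic narrowing modulo. FroCoS 2019, LNCS 11715.

\bibitem{LV} J.~Levy, M.~Villaret. Nominal unification from a higher-order perspective. \emph{ACM Transactions on Computational Logic} 13(2), 2012.

\bibitem{MH} A.~Middeldorp, E.~Hamoen. Completeness results for basic narrowing. \emph{Applicable Algebra in Engineering, Communication and Computing} 5, 1994.

\bibitem{NR} R.~Nieuwenhuis, A.~Rubio. Paramodulation with built-in AC-theories and symbolic constraints. \emph{Journal of Symbolic Computation} 23, 1997.

\bibitem{NRS} W.~Nutt, P.~R\'ety, G.~Smolka. Basic narrowing revisited. \emph{Journal of Symbolic Computation} 7, 1989.

\bibitem{Rubio} A.~Rubio. Theorem proving modulo associativity. CSL 1995, LNCS 1092.

\bibitem{Vigneron} L.~Vigneron. Associative-commutative deduction with constraints. CADE 1994, LNCS 814.

\bibitem{Viola} E.~Viola. E-unifiability via narrowing. ICTCS 2001, LNCS 2202.

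\end{thebibliography}

\end{document}
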